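# Moment Matching Determines the Effect of Adversarial Attacks on Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a $k$-sparse regression vector in $\mathbb R^p$ can be estimated from adversarial training data at each polynomial sample size. The adversary may perturb every sample, under a general cost on the Euclidean size of the perturbation, and may replace a fraction $\eta$ of the samples. For standard Gaussian features, a dimension-free moment problem defines errors $R_1\ge R_2\ge\cdots$. Let $d=\min(k^2,p)$. One polynomial-time algorithm approaches the error $R_m$ with $\tilde O(d^m)$ samples, and no efficient statistical query algorithm does better with $d^{m+1-\epsilon}$ samples. The two errors agree exactly for all but countably many $\eta$. Their limit as $m\to\infty$ is the statistically optimal error, which exhaustive search approaches with $O(k\log p)$ samples. The same theorem covers nonlinear regression, mean estimation, spiked covariance models, mixtures and list decoding.

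## 1 Introduction

A learner often has no clean training data. Maurya and Honorio [1] analyzed the LASSO in this situation. They obtained a sufficient sample size of order $k^2\log p$, compared with $k\log p$ without an attack [2], and asked when the learner or the adversary prevails. A full answer has to cover all estimators and account for their running time.

Existing answers treat one model and one attack at a time. There are efficient algorithms for small perturbations [3], for outliers [4, 5], and for both together in mean and distribution estimation [11, 12]. Statistical query (SQ) lower bounds come from attacks that match Gaussian moments [6, 7, 8, 9, 10]. The two kinds of bounds usually differ by constant factors in the error, and sometimes in the exponent of the sample size.

General characterizations are known when the features are clean. Without corruption, the sample complexity of index models is governed by the generative exponent [13, 14]. For corrupted labels, [15] gives a learner whose complexity is qualitatively optimal among SQ algorithms. We know of no general characterization when the features are attacked. We give one, by showing that moment matching is the only obstruction.

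**Our Contributions:**

- **An optimal algorithm:** For every model and attack in Section 3, it attains the best error that SQ lower bounds permit, with the optimal sample exponent (Theorem 4.1).
- **Fundamental limits:** The attainable error changes only at the sample sizes $d,d^2,d^3,\dots$. Polynomial time comes within any fixed accuracy of the minimax error.
- **The origin of $k^2$:** A small fraction of outliers rounds the generative exponent of a single-index model up to an even number (Corollary 5.1).
- **Bounded perturbations:** Against perturbations of size $\rho$ and a few outliers, error $\rho/\sqrt m$ costs $d^{\Theta(m)}$ samples (Corollary 5.2).

The algorithm combines polynomial filtering [4, 16, 17] with the extraction of subspaces from moment tensors [6, 15]. The quantity $R_m$ is a computational version of the modulus of continuity of Donoho and Liu [18]. The new step converts the filtered data into a moment-matching attack, so that any error the algorithm makes yields a hard instance. In this respect the result resembles Raghavendra's theorem on constraint satisfaction [19].

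## 2 Preliminaries and Notation

In sparse linear regression, a clean sample satisfies $y^\star=\langle w,x^\star\rangle+\xi$, and $w$ has at most $k$ nonzero entries. In [1] the learner sees $x^\star+e$ in place of $x^\star$, where $e$ may depend on $x^\star$.

An *SQ algorithm with sample size $n$* [20] accesses a law $Q$ through functions $\psi$ with values in $[0,1]$. If $\mu=\mathbb E_Q\psi$, the oracle may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. Computation between queries is unrestricted.

**Notation:** We write $\gamma$ for the standard Gaussian law in any dimension and $H_\alpha$ for its orthonormal Hermite polynomials. For a polynomial $F$, $\|F\|_2$ is the $L^2(\gamma)$ norm and $\hat F(\alpha)$ are the Hermite coefficients. A law *matches $q$ moments* if it agrees with $\gamma$ on all polynomials of degree at most $q$. We write $\Pi_V$ for orthogonal projection and TV for total variation distance. A *frame* is a $p\times r$ matrix with orthonormal columns. Throughout, $d=\min(k^2,p)$.

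## 3 A General Model for Adversarial Training Data

Fix an integer $r$ and a compact set $\mathcal G$ of positive semidefinite $r\times r$ matrices of trace at most one. A *parameter* is a matrix $W$ with $r$ columns and $W^\top W\in\mathcal G$. A clean sample has the law $P_W$ of

$$x^\star=g+W\varphi(W^\top g,\xi),\qquad y^\star=f(W^\top g,\xi).$$

Here $g\sim\gamma$, the variable $\xi$ is independent noise with a fixed law, and $\varphi,f$ are known maps. This defines $P_W$ in every dimension. The true parameter has $p$ rows, of which at most $k$ are nonzero.

Sparse linear regression is the case $r=1$, $\varphi=0$, $f(t,\xi)=t+\xi$. Other choices of $f$ give phase retrieval, multi-index models and mixtures of regressions. Nonzero $\varphi$ gives mean estimation, spiked covariance models and spherical Gaussian mixtures.

The adversary sees $W$ and all $n$ clean samples. It outputs $(x_i,y_i)_{i\le n}$ such that, for some $G\subseteq[n]$,

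$$|G|\ge(1-\eta)n,\qquad \frac1n\sum_{i\in G}c\big(\|x_i-x_i^\star\|_2,\,|y_i-y_i^\star|\big)\le1 .$$

The learner outputs a list of at most $\ell$ matrices. Its *error* is the Frobenius distance from $W$ to the list. Ordinary estimation is the case $\ell=1$.

### 3.1 Assumptions and Definitions

**Assumption 3.1 (Model).** In each fixed dimension, $P_W$ has a Lebesgue density, and $W\mapsto P_W$ is continuous in total variation.

For example, this holds when $\varphi=0$ and the label is a continuous function of $W^\top g$ plus Gaussian noise.

**Assumption 3.2 (Cost).** The Borel function $c:[0,\infty)^2\to[0,\infty]$ is nondecreasing in each argument, vanishes at the origin, and tends to infinity at infinity.

This includes a hard budget for each sample, a mean-square budget, attacks that leave labels intact, and pure outliers.

For laws, write $Q\in\mathcal N_\eta(P)$ if there is a measure on pairs of samples with mass at least $1-\eta$, marginals dominated by $P$ and $Q$, and total cost at most one. An SQ algorithm is given some $Q\in\mathcal N_\eta(P_W)$.

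To define $R_m$, split the features into a *visible* part $v\in V=\mathbb R^D$ and a *hidden* part $z\in\mathbb R^r$.

**Definition 3.3.** Let $\nu$ be a law on $V\times\mathbb R$. Let $\Theta_m(\nu,\eta)$ be the set of parameters $W$ on $V\oplus\mathbb R^r$ for which some $Q\in\mathcal N_\eta(P_W)$ satisfies:

- $(v,y)$ has law $\nu$;
- given $(v,y)$, the law of $z$ matches $2m$ moments.

For $m=\infty$, the second condition requires $Q=\nu\otimes\gamma$. Define

$$R_m(\eta)=\sup_{D\ge0,\ \nu}\ \inf_{\mathcal L}\ \sup_{W\in\Theta_m(\nu,\eta)}\operatorname{dist}(W,\mathcal L),\tag{1}$$

where $\mathcal L$ ranges over lists of $\ell$ matrices with columns in $V$. An empty supremum is zero.

The number $R_m(\eta)\in[0,1]$ does not depend on $n$, $p$ or $k$. It is nondecreasing in $\eta$ and nonincreasing in $m$.

## 4 Our Theoretical Analysis

**Theorem 4.1.** Fix a model and a cost as above, integers $\ell\ge1$ and $m\ge0$, levels $0\le\eta^-<\eta<\eta^+<1$, and $\delta,\epsilon\in(0,1)$. There is a constant $C$ such that the following hold whenever $d\ge C$.

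1. If $m\ge1$ and $n\ge Cd^m\log^{2m+1}p$, a polynomial-time algorithm has error at most $R_m(\eta^+)+\delta$ with probability at least $1-\delta$, against every attack.
2. Every SQ algorithm with sample size $n\le d^{m+1-\epsilon}$ and at most $\exp(d^{\epsilon/(4m+4)})$ queries has, on some instance, error at least $R_m(\eta^-)-\delta$ with probability at least $1/C$.
3. If $n\ge Ck\log p$, an estimator with unrestricted running time has error at most $R_\infty(\eta^+)+\delta$ with probability at least $1-\delta$. For every $n\ge C$, every estimator has, on some instance, error at least $R_\infty(\eta^-)-\delta$ with probability at least $1/C$.
4. For all sufficiently large $m$, we have $R_\infty(\eta)\le R_m(\eta)\le R_\infty(\eta^+)$.

A monotone function has at most countably many jumps. Outside a countable set of $\eta$, the upper and lower bounds therefore meet at $R_m(\eta)$, and $R_m(\eta)$ decreases to the minimax error $R_\infty(\eta)$.

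For $r=\ell=1$, an error bound $R$ also gives variable selection. Thresholding the estimate at $R$ keeps every coefficient larger than $2R$ in magnitude and no irrelevant feature.

**Proof Sketch.**

- We group the samples by their visible part and label. After filtering, all non-Gaussian moments of degree at most $2m$ lie essentially in a subspace of bounded dimension, which we add to the visible part (Section 4.2).
- In most rounds, the new directions carry almost none of $W$. The filtered data then witness that $W$ is close to $\Theta_m(\nu,\eta^+)$ for a law $\nu$ that the learner knows (Section 4.3).
- Conversely, a few outliers can match one further moment. This hides $z$ until the sample size approaches $d^{m+1}$ (Section 4.4).

### 4.1 Smoothing, repair and concentration

For $\tau\in(0,1)$, let $S_\tau$ be the random map

$$(x,y)\mapsto\big(\sqrt{1-\tau^2}\,x+\tau g',\ y+\tau g''\big),$$

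with fresh standard Gaussians $g',g''$. Let $S^z_\tau$ apply the first of these operations to $z$ alone. Both maps preserve moment matching. The images under $S_\tau$ of two points at distance $s$ are within $s/\tau$ in TV. The next three lemmas are proved in the appendix.

**Lemma 4.2.** Let $S$ be $S_\tau$ or $S_\tau^z$.

(a) If $Q\in\mathcal N_\eta(P)$, then $SQ\in\mathcal N_\eta(SP)$. Also $Q'\in\mathcal N_{\eta+s}(P')$ whenever $\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q')\le s$.

(b) There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, in every dimension,
$$\mathrm{TV}(P_W,P_{W'})\le\omega(\|W-W'\|_F),\qquad \mathrm{TV}(SP_W,P_W)\le\omega(\tau).$$

(c) The variables $\|x^\star-g\|_2$, $y^\star$, and $\|\Pi_Ex^\star\|_2$ for $E$ of bounded dimension are uniformly tight.

**Lemma 4.3 (Repair).** There is $C_0=C_0(m,r)\ge1$ with the following property. For all $\delta\in(0,1)$ and $K<\infty$, there is a finite set $A\subset\mathbb R^r$ such that every law $\mu$ on $\mathbb R^r$ with

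$$|\mu(H_\alpha)|\le\delta/C_0\qquad(1\le|\alpha|\le2m)$$

can be repaired: adding a nonnegative measure on $A$ to $(1-\delta)\mu|_{\{\|z\|\le K\}}$ gives a law that matches $2m+1$ moments. The choice is measurable in $\mu$.

For polynomials of degree at most $2m$, define

$$\|F\|_\#=\begin{cases}k^{-m}\sum_\alpha|\hat F(\alpha)|,&k^2\le p,\\[2pt] \min\{\|A\|_{\rm nuc}:F=\Phi^\top A\Phi\},&k^2>p,\end{cases}$$

where $\Phi=(H_\alpha)_{|\alpha|\le m}$ and $\|\cdot\|_{\rm nuc}$ is the nuclear norm. If a frame $U$ has $O(k)$ nonzero rows, then

$$\|H_\alpha(U^\top\cdot)\|_\#=O(1)\qquad(|\alpha|\le2m).\tag{2}$$

In the first case, apply Cauchy–Schwarz to the $O(k^{2m})$ nonzero coefficients. In the second, write $H_\alpha$ as a fixed sum of products of two polynomials of degree at most $m$.

**Lemma 4.4 (Concentration).** For $m\ge1$ and $M<\infty$ there is $L=L(m,M)$ with the following property. For all $\delta,\zeta>0$, if $n\ge C(m,M,\delta,\zeta)\,d^m\log^{2m+1}p$, then with probability at least $1-\delta$ over independent $g_i\sim\gamma$, every $F$ of degree at most $2m$ satisfies

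$$\frac1n\sum_{i=1}^n\sup_{\|e\|_2\le M}|F(g_i+e)|\le L\|F\|_2+\zeta\|F\|_\#.$$

We also use the VC inequality. Intersections of a bounded number of halfspaces with $O(k)$-sparse normals have VC dimension $O(k\log p)$. Hence $Ck\log p$ independent samples give the following with probability $1-\delta$.

**(VC)** For every subspace $E$ of bounded dimension supported on $O(k)$ coordinates, and every box in $E\times\mathbb R$, the empirical and true probabilities of the box differ by at most a prescribed constant.

### 4.2 Finding the visible subspace

Suppose that a set $G'\subseteq[n]$, unknown to the learner, satisfies

$$\frac1n\sum_{i\in G'}|F(x_i)|\le\delta\big(B\|F\|_2+\zeta\|F\|_\#\big)\qquad(\deg F\le2m).\tag{3}$$

**Lemma 4.5.** Take disjoint cells $I_1,\dots,I_N\subseteq[n]$, a subspace $V$ supported on coordinates $J$, and $\theta\in(0,1)$. In polynomial time one can find weights $a_i\in[0,1]$ on the cells, and a subspace $V'\supseteq V$ supported on $J'\supseteq J$, such that:

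(a) $\dim V'-\dim V\le 2mNB^2/\theta^2$ and $|J'\setminus J|\le2mNB^2(k+r)/\theta^4$;

(b) the total weight removed from $G'$ is at most $\delta n$;

(c) for every frame $U\perp V'$ with at most $k+r$ nonzero rows outside $J'$, every cell $I$, and $1\le|\alpha|\le2m$,

$$\Big|\frac1n\sum_{i\in I}a_iH_\alpha(U^\top x_i)\Big|\le\sqrt r\,\theta(1+B)+\zeta\|H_\alpha(U^\top\cdot)\|_\#.$$

*Proof.* Start with $a_i=1$. Suppose that some cell $I$ and some $F$ of degree at most $2m$ with $\gamma(F)=0$ satisfy

$$\frac1n\sum_{i\in I}a_iF(x_i)>B\|F\|_2+\zeta\|F\|_\#.\tag{4}$$

Multiply each positive weight in $I$ by $1-F(x_i)_+/F_{\max}$, where $F_{\max}$ is the largest value of $F$ on those samples. By (3), at most a $\delta$ fraction of the removed weight belongs to $G'$. Each step sets a weight to zero, so there are at most $n$ steps, and (b) holds.

At termination, the linear functional on the left of (4) is bounded by a sum of two norms. By duality, each cell has a polynomial $F_I$ with $\|F_I\|_2\le B$ and

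$$\Big|\frac1n\sum_{i\in I}a_iF(x_i)-\langle F_I,F\rangle\Big|\le\zeta\|F\|_\#\qquad(\gamma(F)=0).$$

Finding $F$ or $F_I$ is a convex program of polynomial size. Solving it approximately changes only constants.

The degree-$j$ Hermite part of $F_I$ corresponds isometrically to a symmetric tensor. For $1\le j\le2m$, flatten it to a $p\times p^{j-1}$ matrix $Y_{I,j}$, so that $\|Y_{I,j}\|_F\le B$. Collect all left singular vectors with singular value at least $\theta$. Form $J'$ by adding to $J$ every coordinate at which a collected vector has magnitude at least $\theta/\sqrt{k+r}$. Form $V'$ by adding to $V$ the restrictions of these vectors to $J'$. This gives (a).

Let $u$ be a column of $U$ and $v$ a collected vector. Since $u\perp v|_{J'}$, only $k+r$ small entries of $v$ contribute to $\langle u,v\rangle$. Thus $|\langle u,v\rangle|\le\theta$, and $\|u^\top Y_{I,j}\|_2\le\theta+B\theta$. The tensor of $H_\alpha(U^\top\cdot)$ has unit norm and lies in $(\operatorname{span}U)^{\otimes|\alpha|}$. Therefore

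$$|\langle F_I,H_\alpha(U^\top\cdot)\rangle|\le\|U^\top Y_{I,|\alpha|}\|_F\le\sqrt r\,\theta(1+B).\qquad\blacksquare$$

### 4.3 Quality of the estimate

We prove claim 1 with $O(\delta)$ in place of $\delta$, where $O(\cdot)$ hides absolute constants. We may assume that $\delta$ is small compared with $\eta^+-\eta$.

By Assumption 3.2 and Lemma 4.2(c), there is $M$ such that, with probability $1-\delta$, the set

$$G'=\{i\in G:\ \|x_i-g_i\|_2,\ \|x_i-x_i^\star\|_2,\ |y_i-y_i^\star|\le M\}$$

has size at least $(1-\eta-\delta)n$. Put $B=L/\delta$. Choose $\tau$ with $\omega(\tau)\le\delta$. Choose an integer $T$ such that $\Delta=2(\delta T)^{-1/2}$ satisfies $\Delta\le\delta$ and $\omega(\Delta)\le\delta$.

**The algorithm.** Start from $V_0=\{0\}$ and $J_0=\emptyset$, and write $\Pi_t=\Pi_{V_t}$. For $t=0,\dots,T-1$:

1. Take a box in $V_t\times\mathbb R$, depending only on $\dim V_t$, that has clean probability at least $1-\delta$ for every parameter. Enlarge it by $M$ in each direction and cut it into $N_t$ cubes of diameter at most $\delta\tau$.
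2. Group the samples into cells by the cube containing $(\Pi_tx_i,y_i)$. Samples outside the box get weight zero.
3. Apply Lemma 4.5 with $\theta_t=\delta^2/(2C_0N_t\sqrt r(1+B))$ to obtain weights, $V_{t+1}$ and $J_{t+1}$.
4. Let $\bar\nu_t$ give each cube center a probability proportional to the weight of its cell. Round $\bar\nu_t$ to a fixed finite $\delta$-net in TV, and apply $S_\tau$ to obtain $\nu_t$.

Finally, choose $t$ uniformly at random. Output a list in $V_t$ that comes within $\delta$ of the infimum in (1) for $\Theta_m(\nu_t,\eta^+)$.

By induction, $\dim V_t$, $N_t$ and $|J_t|/k$ are bounded by constants independent of $\zeta$. Hence only finitely many laws $\nu_t$ can occur. The last step reads a finite table that does not depend on $n,p,k$, so the running time is polynomial.

We choose $\zeta$ last. By (2), we can make the right side of Lemma 4.5(c) at most $\delta^2/(C_0N_t)$ in every round. Lemma 4.4 then gives (3) with probability $1-\delta$. We also assume (VC) for the clean samples.

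**A nearby parameter.** Decompose $W=W_1+W_2+W_3$, where

$$W_1=\Pi_tW,\qquad W_2=(\Pi_{t+1}-\Pi_t)W,\qquad W_3=(I-\Pi_{t+1})W.$$

The values $\|W_2\|_F^2$ sum to at most one over the $T$ rounds. Thus $\|W_2\|_F\le\Delta/2$ with probability at least $1-\delta$ over $t$.

Take a polar decomposition $W_3=U(W_3^\top W_3)^{1/2}$ with a frame $U\perp V_{t+1}$. We can support $U$ on $J_{t+1}$, the support of $W$, and at most $r$ further coordinates. Lemma 4.5(c) then applies to $U$. Define

$$W'=W_1+U(W_2^\top W_2+W_3^\top W_3)^{1/2}.$$

Then $W'^\top W'=W^\top W$, so $W'$ is a parameter. The Powers–Størmer inequality, $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_{\rm nuc}$ for positive semidefinite $A,A'$, gives $\|W-W'\|_F\le2\|W_2\|_F\le\Delta$.

The columns of $W'$ lie in $E=V_t\oplus\operatorname{span}U$, which we identify with $V_t\oplus\mathbb R^r$. It remains to prove

$$W'\in\Theta_m(\nu_t,\eta^+),\tag{5}$$

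since the error is then at most $R_m(\eta^+)+\delta+\Delta$.

**A law with matched moments.** Put $X_i=(\Pi_tx_i,U^\top x_i,y_i)$, and define $X_i^\star$ likewise from the clean sample. Obtain $\bar X_i$ by moving the $(v,y)$ part of $X_i$ to its cube center.

Call a cell *heavy* if its weight is at least $\delta n/N_t$. In a heavy cell, the weighted law of $U^\top x_i$ satisfies the hypothesis of Lemma 4.3. Repair it, with $K$ large enough to contain its support. For every other cell use $\gamma$.

Let $Q$ have marginal $\bar\nu_t$ and these conditional laws for $z$. It has the required conditional moments. Since the total weight is at most $n$,

$$Q\ge\frac1n\sum_ia_i'\,\boldsymbol\delta_{\bar X_i},$$

where $\boldsymbol\delta$ denotes a point mass, $a_i'=(1-\delta)a_i$ in heavy cells, and $a_i'=0$ elsewhere.

**This law gives an attack.** Consider the measure on pairs

$$\frac1n\sum_{i\in G'}a_i'\,\boldsymbol\delta_{(X_i^\star,X_i)}.$$

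The box, the filter, the light cells and the repair each remove mass $O(\delta)$. Its mass is therefore at least $1-\eta-O(\delta)$. Its cost is at most one, because projection shortens perturbations.

Apply $S_\tau$ to both members of each pair with the same noise. This does not increase the cost. The smoothed images of $X_i$ and $\bar X_i$ are within $\delta$ in TV, so discarding further mass $\delta$ gives

$$S_\tau Q\in\mathcal N_{\eta+O(\delta)}(S_\tau\hat P),$$

where $\hat P$ is the empirical law of the $X_i^\star$.

Let $P$ be the projection of $P_W$ to $E\times\mathbb R$. Cut a box of $P$-probability at least $1-\delta$ into cubes of diameter $\delta\tau$. Property (VC) shows that $\mathrm{TV}(S_\tau\hat P,S_\tau P)=O(\delta)$. Lemma 4.2(b) gives $\mathrm{TV}(S_\tau P,P_{W'})\le\omega(\Delta)+\omega(\tau)\le2\delta$.

Finally, round the marginal of $Q$ as in step 4 while keeping its conditional laws. This moves $Q$ by at most $\delta$. Now $S_\tau Q$ has marginal $\nu_t$ and matched conditional moments. By Lemma 4.2(a), it belongs to $\mathcal N_{\eta+O(\delta)}(P_{W'})$. This proves (5) and claim 1. ∎

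### 4.4 The matching lower bound

We prove claim 2, and may assume $R_m(\eta^-)>\delta$. Choose $D$ and $\nu$ within $\delta/3$ of the supremum in (1). Let $\Theta^\circ$ be a finite $\delta/3$-net of $\Theta_m(\nu,\eta^-)$. Every list in $V$ is at distance at least $R_m(\eta^-)-2\delta/3$ from some member of $\Theta^\circ$.

**One more moment.** For $W\in\Theta^\circ$, take a law as in Definition 3.3. Apply Lemma 4.3 to its conditional laws, with a small loss of mass and a large truncation radius. Then apply $S_\tau^z$ with small $\tau$. By Lemma 4.2, the result $Q_W$ belongs to $\mathcal N_\eta(P_W)$.

It has marginal $\nu$ and matches $2m+1$ conditional moments. Its density with respect to $\nu\otimes\gamma$ is bounded, because the conditional laws are mixtures of Gaussians with bounded centers and covariance $\tau^2I$.

**Embedding.** Place $V$ on the first $D$ coordinates. Put $k'=\lfloor(k-D)/r\rfloor$ and $p'=\lfloor(p-D)/r\rfloor$. Give each column of a random frame $U$ its own $k'$ disjoint blocks of $\lfloor p'/k'\rfloor$ further coordinates. In each block, the column has one uniformly placed entry $\pm1/\sqrt{k'}$ with a random sign.

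Embed $z$ through $U$, and fill the remaining directions with independent Gaussians. This gives a $k$-sparse parameter $W_U$ and a law $Q_{W,U}\in\mathcal N_\eta(P_{W_U})$.

Let $u,u'$ be independent copies of one column, and let $d'=\min(k'^2,p')$. They share a coordinate in a given block with probability at most $2k'/p'$. Since $\cosh s-1\le s^2$ for $|s|\le1$,

$$\mathbb E\,e^{\pm\sqrt{d'}\langle u,u'\rangle}\le\Big(1+\frac{2k'}{p'}\frac{d'}{k'^2}\Big)^{k'}\le e^2.$$

The matrix $U^\top U'$ is diagonal, so $\mathbb E\|U^\top U'\|_{\rm op}^j\le(Cj/\sqrt d)^j$ for all $j\ge1$.

**Queries.** Let $Q_0=\nu\otimes\gamma$ on $\mathbb R^p\times\mathbb R$. Fix $W$ and put $\Lambda_U=dQ_{W,U}/dQ_0-1$. Given $(v,y)$, this function has no Hermite component of degree below $2m+2$. Mehler's formula gives

$$|\langle\Lambda_U,\Lambda_{U'}\rangle_{Q_0}|\le C\|U^\top U'\|_{\rm op}^{2m+2}.$$

We now use a high-moment argument as in [21]. Let a query $\psi$ have mean $\mu_0$ under $Q_0$ and mean $\mu_U$ under $Q_{W,U}$, and put $s_0=\mu_0(1-\mu_0)$. For even $j$, Cauchy–Schwarz gives

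$$\mathbb E_U(\mu_U-\mu_0)^j=\big\langle(\psi-\mu_0)^{\otimes j},\mathbb E_U\Lambda_U^{\otimes j}\big\rangle\le\big(Cs_0\,j^{2m+2}d^{-m-1}\big)^{j/2}.$$

Let $j$ be the least even integer above $d^{\epsilon/(4m+4)}$. For large $d$, Markov's inequality shows that $(\mu_U-\mu_0)^2\le s_0/(4n)$ except with probability $e^{-2j}$. On this event $\mu_0$ is a valid answer, because $s_0\le\mu_U(1-\mu_U)+|\mu_U-\mu_0|$.

Fix the algorithm's coins and answer every query with its mean under $Q_0$. By a union bound, all answers are valid for every $W\in\Theta^\circ$ with probability $1-o(1)$. The resulting list $\mathcal L$ does not depend on $W$ or $U$.

Each column of $U$ satisfies $\mathbb E\,uu^\top\preceq(2/p')I$. Hence, with probability $1-o(1)$, the components of $\mathcal L$ outside $V$ are asymptotically orthogonal to $U$, and

$$\operatorname{dist}(W_U,\mathcal L)\ge\operatorname{dist}(W,\Pi_V\mathcal L)-o(1).$$

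For uniformly random $W\in\Theta^\circ$, the error is thus at least $R_m(\eta^-)-\delta$ with probability at least $1/|\Theta^\circ|-o(1)$. Averaging over the coins and fixing the worst instance proves claim 2. ∎

### 4.5 The statistical limit

**Lower bound in claim 3.** Use the embedding above with $m=\infty$. Now $Q_0\in\mathcal N_{\eta^-}(P_{W_U})$ for every $W\in\Theta^\circ$ and every $U$. Scale each witnessing measure slightly, so that its cost is below one and its mass is above $1-\eta$. By the law of large numbers, independent samples from $Q_0$ form a valid attack with probability tending to one. They carry no information about $(W,U)$, so the final part of Section 4.4 applies to every estimator.

**Upper bound in claim 3.** We replace Lemma 4.5 by exhaustive search. A *test* consists of a frame $U$ and, for each cell $I$, a $1$-Lipschitz function $\psi_I:\mathbb R^r\to[-1,1]$ with $\gamma(\psi_I)=0$. It is *violated* if

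$$\frac1n\sum_I\sum_{i\in I}a_i\psi_I(U^\top x_i)>\delta\tau.$$

Greedily select up to $K$ violated tests. Each new frame must be orthogonal to $V_t$ and to the earlier frames. It may use at most $k+r$ coordinates beyond $J_t$ and the supports of those frames.

Suppose that $K$ tests are found. Their average in cell $I$ is a function $F_I$ that is $K^{-1/2}$-Lipschitz and has Gaussian mean zero and variance at most $1/K$. Applying (VC) to the $g_i$ gives

$$\frac1n\sum_{i\in G'}|F_I(x_i)|\le\frac{M+2}{\sqrt K}.$$

Choose $K$ so that $N_t(M+2)/\sqrt K\le\delta^2\tau$. Filter with the scores $F_I(x_i)_+$ for $i\in I$, normalized by their maximum over all samples of positive weight, and restart the selection. As before, at most a $\delta$ fraction of the removed weight belongs to $G'$.

Eventually fewer than $K$ tests are found. Add their frames to $V_t$ and their supports to $J_t$. The frame $U$ of Section 4.3 then violates no test.

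A smoothed indicator function is $(1/\tau)$-Lipschitz. After smoothing, replacing the conditional law of $z$ by $\gamma$ in every cell therefore loses mass at most $\delta$. Using this in place of the repair step gives (5) with $m=\infty$. Only (VC) was needed, so $Ck\log p$ samples suffice.

**Claim 4.** The first inequality is immediate. For the second, put $s=(\eta^+-\eta)/2$ and choose $\tau$ with $\omega(\tau)\le s$. Laws that match more and more moments converge weakly to $\gamma$, and after smoothing they converge in TV. Thus, for large $m$, every law matching $2m$ moments is within $s$ of $\gamma$ after $S_\tau^z$.

Applying this conditionally on $(v,y)$, Lemma 4.2 gives $\Theta_m(\nu,\eta)\subseteq\Theta_\infty(\nu,\eta^+)$ for all $D$ and $\nu$. This completes the proof of Theorem 4.1. ∎

## 5 Applications

Theorem 4.1 reduces a high-dimensional algorithmic question to a calculation with moments. We give two examples, proved in the appendix.

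**Single-index models.** Let $y^\star=f_0(\langle w,x^\star\rangle)+\xi$, where $x^\star$ and $\xi$ are standard Gaussian, $\|w\|_2=1$, and $f_0$ is continuous and nonconstant. The generative exponent $q$ is the least $j\ge1$ with $\mathbb E[H_j(\langle w,x^\star\rangle)\mid y^\star]\not\equiv0$. On clean data with $k=p$, the SQ sample complexity is $p^{q/2}$ [13]. Consider pure outliers, so that $c=\infty$ away from the origin, and take $\ell=2$ to allow for the sign of $w$.

**Corollary 5.1.** If $2m<q$, then $R_m(\eta)=1$ for all $\eta$. If $2m\ge q$, then $R_m(\eta)\to0$ as $\eta\to0$.

Hence, for any target error in $(0,1)$ and all small enough $\eta>0$, polynomial time suffices with $\tilde O(d^{\lceil q/2\rceil})$ samples, and this exponent is necessary for SQ algorithms. Linear regression has $q=1$, which gives the familiar change from $k$ to $k^2$.

**Bounded perturbations.** Consider linear regression with $\|w\|_2\le1$, standard Gaussian noise and $\ell=1$. Each feature vector and each label may be moved by at most $\rho$.

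**Corollary 5.2.** There are absolute constants $c_1,c_2>0$ such that, for each $m\ge1$, all $\rho\le\rho_0(m)$ and all $\eta\in[\rho^{7/4},\rho^{5/4}]$,

$$c_1\rho/\sqrt m\le R_m(\eta)\le c_2\rho/\sqrt m.$$

Thus a bias of order $\rho$ is statistically avoidable, and the hierarchy in Theorem 4.1 does not collapse at any fixed level. A related SQ lower bound for label outliers appears in [9].

**Concluding Remarks.** The theorem has three limitations. The computational lower bound concerns SQ algorithms and needs $\eta>0$. The features are standard Gaussian outside the span of $W$. Finally, the model and the accuracy are fixed as the dimension grows: the constants are very large, and we prove that the final table exists without giving a procedure to build it. It remains open to treat an arbitrary unknown covariance, or to derive the lower bound from a standard hardness assumption.

## A Appendix

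### A.1 Proof of Lemma 4.2

(a) Apply $S$ with the same noise to both members of a pair. Neither displacement increases, which proves the first assertion. For the second, multiply the witnessing measure by $\min(1,dP'/dP)$ evaluated at the first member and by $\min(1,dQ'/dQ)$ evaluated at the second. This loses mass at most $s$, and the new marginals are dominated by $P'$ and $Q'$.

(b) The model is rotation equivariant and has an independent standard Gaussian factor outside the span of $W$. Both smoothing maps preserve such factors. Each assertion therefore reduces to feature dimension at most $2r$.

There the parameters form a compact set, so $W\mapsto P_W$ is uniformly continuous and has compact image in $L^1$. The smoothing maps are contractions of $L^1$ that converge strongly to the identity as $\tau\to0$. They therefore converge uniformly on that image.

(c) A compact set of laws is tight, so $(\Pi_{\operatorname{span}W}x^\star,y^\star)$ is uniformly tight. The remaining features are Gaussian, and $x^\star-g$ lies in the span of $W$. ∎

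### A.2 Proof of Lemma 4.3

We use the classical duality for moment problems, as in [8]. Put $\mu_0=(1-\delta)\mu|_{\{\|z\|\le K\}}$, and regard $\lambda=\gamma-\mu_0$ as a functional on polynomials of degree at most $2m+1$.

A nonnegative polynomial $F$ in this space has degree at most $2m$, and $\gamma(F)$ is its $L^1(\gamma)$ norm. By equivalence of norms, $\sum_\alpha|\hat F(\alpha)|\le(C_0/2)\gamma(F)$ for a suitable $C_0$. Hence

$$\lambda(F)\ge\gamma(F)-(1-\delta)(1+\delta/2)\gamma(F)\ge(\delta/2)\gamma(F).$$

The functionals $\lambda$ are also bounded in terms of $K$. They therefore lie in a fixed compact subset of the interior of the cone dual to the nonnegative polynomials.

That dual cone is the closure of the convex cone generated by point evaluations, and the two cones have the same interior. Cover the compact set by finitely many simplices whose vertices are finite nonnegative combinations of evaluations. Let $A$ contain all the points used.

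Every $\lambda$ is then represented by a nonnegative measure on $A$. Choosing the coefficient vector of least Euclidean norm makes the choice measurable. ∎

### A.3 Proof of Lemma 4.4

Taylor's formula gives $|F(g+e)|\le\sum_{j\le2m}M^j\|\nabla^jF(g)\|_F$. For independent standard Gaussian vectors $g^1,\dots,g^j$, define

$$F_j(g,g^1,\dots,g^j)=\langle\nabla^jF(g),g^1\otimes\cdots\otimes g^j\rangle.$$

This polynomial has degree at most $2m$. Gaussian hypercontractivity gives $\|\nabla^jF(g)\|_F\le C\,\mathbb E[\,|F_j|\mid g\,]$.

The identity $\partial_lH_\alpha=\sqrt{\alpha_l}H_{\alpha-e_l}$ gives $\|F_j\|_2\le C\|F\|_2$. It also gives $\|F_j\|_\#\le C\|F\|_\#$ for the first definition of the norm. For the second definition, use this identity together with the product rule.

By Jensen's and Markov's inequalities, it suffices to make

$$\mathbb E\sup_{\|F\|_\#\le1}\Big(\frac1n\sum_i|F(g_i)|-\mathbb E|F|\Big)$$

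arbitrarily small in dimension at most $(2m+1)p$. Symmetrization and contraction bound it by $2\,\mathbb E\sup_F\frac1n\sum_is_iF(g_i)$, with independent random signs $s_i$.

Suppose that $k^2\le p$. Khintchine's inequality and hypercontractivity bound the $L^j$ norm of $\frac1n\sum_is_iH_\alpha(g_i)$ by $j^{m+1/2}/\sqrt n$. Taking $j\asymp\log p$ and a maximum over $\alpha$ gives the bound

$$Ck^m\sqrt{\log^{2m+1}(p)/n}.$$

Suppose that $k^2>p$. The supremum is then $\|\frac1n\sum_iY_i\|_{\rm op}$, where $Y_i=s_i\Phi(g_i)\Phi(g_i)^\top$. For independent centered symmetric matrices of size $N\ge2$, [22] gives

$$\mathbb E\Big\|\sum_i Y_i\Big\|_{\rm op}\le C\sqrt{\log N}\,\Big\|\sum_i\mathbb EY_i^2\Big\|_{\rm op}^{1/2}+C\log N\,\Big(\mathbb E\max_i\|Y_i\|_{\rm op}^2\Big)^{1/2}.$$

Hypercontractivity gives $\|\mathbb EY_i^2\|_{\rm op}\le Cp^m$ and $(\mathbb E\max_i\|Y_i\|_{\rm op}^2)^{1/2}\le Cp^m\log^mn$. The resulting bound is

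$$C\sqrt{p^m\log(p)/n}+Cp^m\log(p)\log^m(n)/n.$$

Both bounds are as small as required at the stated sample size. ∎

### A.4 Proof of Corollary 5.1

If $2m<q$, take $D=0$ and $Q=P_w$. The only available list is $\{0\}$, so $R_m=1$.

Let $2m\ge q$. Choose $\psi(y)\in[0,1]$ with $\lambda=\mathbb E[\psi(y^\star)H_q(\langle w,x^\star\rangle)]\ne0$. Suppose that $\eta_j\to0$ and $w_j=(a_j,b_j)\in\Theta_m(\nu_j,\eta_j)$. Along a subsequence, $b_j\to b$. The witnessing laws of $(z,y)$ then converge in TV to the clean law $P$ with hidden coefficient $b$.

For nonnegative $F$ of degree at most $2m$, lower semicontinuity gives

$$\mathbb E_P[F(z)\psi(y)]\le\gamma(F)\,\mathbb E_P\psi(y).$$

The same holds for $1-\psi$. Since $z\sim\gamma$ under $P$, the sum of these two inequalities is an equality, so each is an equality. Nonnegative polynomials span all polynomials of degree at most $2m$. Thus $0=\mathbb E_P[H_q(z)\psi(y)]=\lambda b^q$, and $b=0$.

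Now take two such sequences with the same $\nu_j$. Rotate their visible parts into a fixed plane and pass to a subsequence. The limits are unit vectors $a,a'$ with $P_a=P_{a'}$. Evaluating $\psi(y)H_q(\langle a,x\rangle)$ under both laws gives $\langle a,a'\rangle^q=1$, so $a'=\pm a$. The list $\{a_j,-a_j\}$ therefore has worst-case error tending to zero. ∎

### A.5 Proof of Corollary 5.2

Fix $m$ and let $\rho\to0$.

**Upper bound.** Let $\kappa=((2m-1)!!)^{1/2m}\ge\sqrt{m/e}$ be the $L^{2m}$ norm of a standard Gaussian. Take $w=(a,b)\in\Theta_m(\nu,\eta)$. By reflection we may assume $b\ge0$.

Put $u=y-\langle a,v\rangle$ and $\psi=\mathbf 1\{|u|\le\log(1/\rho)\}$. Conditional moment matching gives

$$\|(z+u)\psi\|_{L^{2m}}=\|(g'+u)\psi\|_{L^{2m}},$$

where $g'$ is an independent standard Gaussian.

On clean data, $u=bz+\xi$. Outside an event of probability $\eta$, the attack moves $z$ by at most $\rho$ and $u$ by at most $2\rho$. Deleting that event from a Gaussian moment changes it by $o(\rho)$, and so does the truncation. The event also contributes only $o(\rho)$ to the right side. Therefore

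$$\kappa\sqrt{(1+b)^2+1}-3\rho\le\kappa\sqrt{2+b^2}+2\rho+o(\rho),$$

which gives $b\le12\rho/\kappa$.

Similarly, for a unit vector $\theta\in V$, the truncated $L^{2m}(\nu)$ norm of $y\pm\langle\theta,v\rangle$ is within $2\rho+o(\rho)$ of

$$\kappa\sqrt{2+\|w\|_2^2\pm2\langle a,\theta\rangle}.$$

These two norms depend only on $\nu$, and they determine $\langle a,\theta\rangle$ to within $O(\rho/\kappa)$. Hence the visible parts of any two members of $\Theta_m(\nu,\eta)$ differ by $O(\rho/\kappa)$. Outputting any one of them proves the upper bound.

**Lower bound.** Freud's inequality [23] states that $\gamma(|F'|)\le C\sqrt{\deg F}\,\gamma(|F|)$ for univariate polynomials. Also $\gamma(zF)=\gamma(F')$. By the Hahn–Banach theorem, for $b=c_1/\sqrt m$ with a small absolute constant $c_1$, there is a function $\beta$ with $|\beta|\le1$ such that

$$h(z)=bz-\beta(z)$$

is orthogonal to all polynomials of degree at most $2m$.

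Take $D=0$ and hidden coefficient $\rho b$. Subtract $\rho\beta(z)$ from the label, so that $y=\xi+\rho h(z)$. Given $y$, the density of $z$ with respect to $\gamma$ is proportional to $\exp(\rho yh-\rho^2h^2/2)$.

For $|y|\le\log(1/\rho)$, its Hermite moments of degrees $1,\dots,2m$ are $O_m(\rho^2\log^2(1/\rho))$, since the first-order term vanishes. Repair these conditional laws by Lemma 4.3 with $\delta=\rho^{1.9}$ and $K=\log(1/\rho)$, and replace the others by $\gamma$. The total change is $o(\rho^{7/4})$ in TV.

Thus the parameter $\rho b$ belongs to $\Theta_m(\nu,\eta)$, where $\nu$ is the law of $y$. The only list is $\{0\}$, so $R_m(\eta)\ge c_1\rho/\sqrt m$. ∎
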